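# Feature compression determines how many adaptive $\ell_p$ norm queries a linear sketch can answer

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many linear features are needed to classify $T$ adaptively chosen vectors in $\mathbb R^n$ by their $\ell_p$ norm, for $p>2$. One query needs about $n^{1-2/p}$ features, and the standard defense by differential privacy multiplies this by $\sqrt T$. We show that this defense is polynomially suboptimal. For every $p>2$ that is not an even integer, the optimal number of features is
$$\min\{n,\; n^{1-2/p}T^{1/p}+n^{1/2-1/p}T^{1/2}\}$$
up to a factor $n^{o(1)}$. For even $p$ the same upper bound holds, and it is tight when $T\ge n$. The lower bounds apply to every sketching matrix and to every randomized defender with memory. Both terms come from the ratios by which the sketch compresses individual coordinates.

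## 1 Introduction

Many learning and data analysis systems first replace an input $x\in\mathbb R^n$ by a short linear sketch $Ax\in\mathbb R^k$. A random sketch is accurate on inputs chosen in advance. Hardt and Woodruff [2] showed that every linear sketch for an $\ell_p$ norm fails after polynomially many inputs, if each may depend on the earlier answers. This raised the question of how large $k$ must be to survive $T$ such queries.

The question is now well understood for the Euclidean norm: (a) about $\sqrt T$ features suffice [3], (b) quadratic attacks show that they are necessary [4, 5], and (c) at relative accuracy $\varepsilon$, $\tilde O(\sqrt T/\varepsilon+1/\varepsilon^2)$ features suffice [6]. For $p>2$, the case of the high frequency moments, even one query needs about $n^{1-2/p}$ features [7, 8]. The best upper bound we know is the product $\tilde O(n^{1-2/p}\sqrt T)$, which follows from [3]. The lower bounds we know do not exceed $n^{1-2/p}+\sqrt T$, up to logarithms.

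In this paper, we show that the answer is neither the product nor the sum. The number of features grows like $T^{1/p}$ until $T=n$, and like $T^{1/2}$ afterwards. This determines the polynomial order for every $T$ and every $p>2$ other than the even integers.

We take the theme of feature compression from Gao et al. [1]. They observe that a classifier responds only to the projection of a discriminating feature onto the directions that the classifier measures. They also write the change in its output as an integral of the gradient along that feature. A hidden sketch compresses features in a similar way. The squared compression ratios of the $n$ coordinates sum to $k$, so most coordinates are strongly compressed. A similar integral then lets an attacker exploit this from the answers alone.

**Related works** Our proofs build on several earlier ideas.

1) The attack in Section 2 is an $\ell_p$ variant of the Euclidean attacks [4, 5]. Its queries, a spike plus Gaussian noise, come from [4].

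2) The attack in Section 3 combines moment matching with fingerprinting [10], as Gribelyuk et al. [9] did for $\ell_0$. Here the exploitable coordinates are defined by their compression ratios, which gives sharp exponents for arbitrary real matrices. The special role of even $p$ in moment matching is familiar from nonparametric estimation [11].

3) The defense needs adaptive estimates of a maximum of exponentially many expectations. General stability bounds [12] cost $\sqrt T/\alpha^2$ samples at accuracy $\alpha$, which is too many. The improvement in [6] rests on a better mechanism for single statistical queries. We prove a bound of the same form for maxima. The proof uses updates on detected errors [13], the exponential mechanism [14], privacy charged only to updates [15], and a hierarchy of correctors in the spirit of [16].

4) Small coordinates are handled by a truncated form of Andoni's exponential scaling [17].

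**Notations** Fix $p>2$ and $B>1$. A *defender* draws $A\in\mathbb R^{k\times n}$ and private coins. In round $t$, an attacker chooses $x_t$ using the earlier answers. The defender returns $b_t\in\{-1,+1\}$, which may be any function of $A$, its coins and $Ax_1,\dots,Ax_t$. It *errs* if $b_t=+1$ and $\|x_t\|_p\le1$, or if $b_t=-1$ and $\|x_t\|_p\ge B$. Let $K(n,T)$ be the least $k$ for which some defender, against every attacker, survives $T$ rounds without error with probability at least $2/3$.

Let $P$ be the orthogonal projection onto the row space of $A$. Then $P_{jj}=\|Pe_j\|_2^2$ is the squared compression ratio of coordinate $j$, and $\sum_jP_{jj}\le k$. Put $\rho=(20n\,\mathbb E|Z|^p)^{1/p}$, where $Z\sim\mathcal N(0,1)$. By Markov's inequality, a standard Gaussian vector $g$ with at most $n$ coordinates has $\|g\|_p\le\rho$ with probability at least $19/20$. Constants may depend on $p$, $B$ and a fixed $\delta\in(0,1)$, but not on $T$. We take $n$ large throughout.

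## 2 Compression of a single feature limits the number of queries

We first state the main result.

**Theorem 1.** *Let $K^*=\min\{n,\ n^{1-2/p}T^{1/p}+n^{1/2-1/p}T^{1/2}\}$. Uniformly in $T\ge1$:*

- *For every $p>2$, $K(n,T)\le n^{o(1)}K^*$.*
- *If $p$ is not an even integer, or if $T\ge n$, then $K(n,T)\ge n^{-o(1)}K^*$.*
- *If $p$ is an even integer and $T\le n$, then $K(n,T)\ge c\,n^{1-2/p}T^{2/(3p)}/\ln n$.*

**Remarks:** The first term in $K^*$ dominates for $T\le n$, and the second for $T\ge n$. Thus Theorem 1 follows from Theorem 3 (lower bound for $T\ge n$), Theorem 4 (lower bounds for $T\le n$) and Theorem 8 (upper bound).

Our attacks share one form. The attacker's state defines a query distribution for each $w\in[0,1]$. In each round it takes $w=0$, takes $w=1$, or draws $w$ uniformly, each with probability $1/3$. The last kind of round is a *probe*, and only probes change the state.

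Fix $A$, the defender's coins and the attacker's initial choices. Let $\mathcal F_t$ be the history before round $t$. Given $\mathcal F_t$, the answer is a fixed function of $Ax_t$. Write $F_t(w)$ for its mean at parameter $w$, and put
$$D_t=F_t(1)-F_t(0)=\int_0^1F_t'(w)\,dw. \tag{1}$$
This resembles the path integral in [1]. Call round $t$ *valid* if
$$\Pr(\|x_t\|_p>1\mid \mathcal F_t,w=0)+\Pr(\|x_t\|_p<B\mid \mathcal F_t,w=1)\le 1/4 .$$

**Lemma 2.** *Let $\Phi_t\ge0$ be $\mathcal F_t$-measurable, let $a>0$, and let $\Phi_1\le\Lambda\le\infty$. Suppose that whenever $\Phi_t\le\Lambda$, round $t$ is valid and*
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t-a(D_t-\tfrac12).$$
*Then the defender survives $T$ rounds with probability at most $(\Phi_1+6a)\left(\frac1{aT}+\frac1\Lambda\right)$.*

**Proof.** Let $\pi_t$ be the conditional probability of an error in round $t$. In a valid round,
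$$\pi_t\ge\frac13\left(\frac{1+F_t(0)}2+\frac{1-F_t(1)}2-\frac14\right),$$
so $D_t-\frac12\ge1-6\pi_t$.

Let $\sigma$ be the first $t$ such that $t=T$, or round $t$ contains an error, or $\Phi_{t+1}>\Lambda$. At most one error occurs through round $\sigma$, so $\mathbb E\sum_{t\le\sigma}\pi_t\le1$. Summing the drift inequality gives
$$\mathbb E\Phi_{\sigma+1}+a\,\mathbb E\sigma\le\Phi_1+6a.$$
Survival implies $\sigma=T$ or $\Phi_{\sigma+1}>\Lambda$. Markov's inequality bounds both events. $\square$

**Theorem 3.** *For every $p>2$ and $T\ge1$:*

- *$K(n,T)\ge c\,n^{1-2/p}$.*
- *$K(n,T)\ge c\min\{n,\ n^{1/2-1/p}\sqrt T\}$.*

**Proof.** Let $k\le n/20$ and $h=B\rho=\Theta(n^{1/p})$. The attacker chooses a coordinate $j$ uniformly. With probability at least $0.9$ we have $P_{jj}\le10k/n\le1/2$. Assume this event.

The vector $z=(I-P)e_j/(1-P_{jj})$ satisfies $Az=0$, $z_j=1$ and $\|z\|_2^2=1/(1-P_{jj})$. Hence $v^*=h(z-e_j)$ lies in $e_j^\perp$, and
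$$Av^*=-hAe_j,\qquad \|v^*\|_2^2=\frac{h^2P_{jj}}{1-P_{jj}}\le\frac{20h^2k}{n}.$$
So a short vector on the other coordinates cancels the spike $he_j$ in the sketch.

The attacker keeps $v_t\in e_j^\perp$, starting from $v_1=0$. It draws a standard Gaussian $g$ on $e_j^\perp$ and queries
$$x_t=\big(w(he_j+v_t)+g\big)/\rho .$$
After a probe it sets $v_{t+1}=v_t-b_tg/k$. At $w=1$, coordinate $j$ equals $B$. At $w=0$, we have $\|x_t\|_p\le1$ with probability at least $19/20$. Every round is therefore valid.

Within $e_j^\perp$, let $\Pi$ project onto the orthogonal complement of $\ker A\cap e_j^\perp$. Its rank is at most $k$. Put $y_t=\Pi(v_t-v^*)$ and $\Phi_t=\|y_t\|_2^2$. The sketch is a function of $wy_t+\Pi g$, so differentiating the Gaussian density gives
$$F_t'(w)=\mathbb E[b_t\langle y_t,g\rangle\mid\mathcal F_t,w].$$
By (1), $b_t\langle y_t,g\rangle$ has mean $D_t$ in a probe. Consequently,
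$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+\frac13\left(-\frac{2D_t}k+\frac1k\right).$$
Apply Lemma 2 with $a=2/(3k)$ and $\Lambda=\infty$. Including the choice of $j$, the survival probability is at most
$$0.1+(30h^2k^2/n+6)/T.$$
This is at most $0.3$ when $T\ge60$ and $k^2\le nT/(300h^2)$. That proves the second claim for $T\ge60$.

If $k\le n/(2000h^2)$, then $|D_1|\le\|y_1\|_2\le0.1$. A single query with $w$ uniform in $\{0,1\}$ then causes an error with probability at least $0.9\cdot\frac12(1-0.05-0.05)>1/3$. This proves the first claim, which implies the second for $T<60$. $\square$

## 3 Feature compression with a pool of many weak features

We now spread the signal over many coordinates. Most of them are compressed below the noise level, and the attacker learns to avoid the rest.

**Theorem 4.** *Let $T\le n$.*

- *If $p$ is not an even integer, then $K(n,T)\ge c\,n^{1-2/p-\delta}T^{1/p}$ for every fixed $\delta>0$.*
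- *If $p\ge4$, then $K(n,T)\ge c\,n^{1-2/p}T^{2/(3p)}/\ln n$.*

**Proof.** Put $\epsilon_0=(2B+1)^{-p}/640$. The attack has integer parameters $s\le M\le n$, and we write $\phi=s/M$. It also uses two distributions $\nu_0,\nu_1$ on $[-1,1]$. Their $p$-th absolute moments $\mu_0,\mu_1$ must satisfy
$$\mu_0\le\phi\epsilon_0\mu_1,\qquad s\mu_1\ge640. \tag{2}$$
Define $h$ by $40\epsilon_0s\mu_1h^p=\rho^p$.

The attacker takes $M$ disjoint blocks of $\lfloor n/M\rfloor$ coordinates and chooses one coordinate uniformly from each block. These form the pool $U$. Each coordinate belongs to $U$ with probability at most $2M/n$.

The state is a vector $u\in[0,1]^U$, initially all ones. Given $w$, the attacker independently draws, for each $j\in U$,
$$c_j\sim\mathrm{Bernoulli}(\theta_j),\qquad \theta_j=\phi(\epsilon_0+wu_j/4),\qquad \xi_j\sim\nu_{c_j}.$$
It sets $\xi_j=0$ outside $U$ and queries $x=(g+h\xi)/(2\rho)$, where $g\sim\mathcal N(0,I_n)$. Define
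$$\zeta_j=\phi\,\frac{c_j-\theta_j}{\theta_j(1-\theta_j)},\qquad \eta=\frac{\epsilon_0}s .$$
After a probe with answer $b$, it replaces $u$ by the Euclidean projection of $u-\eta b\zeta$ onto $[0,1]^U$.

**Lemma 5.** *Fix $A$ and $U$, and let $H\subset U$ have size at most $M/1000$. Suppose that for all $u,w$ and every $\pm1$-valued function $b$ of $Ax$,*
$$\Big|\mathbb E\Big[b\sum_{j\in U\setminus H}\zeta_j\Big]\Big|\le1. \tag{3}$$
*If $T\ge sM/\epsilon_0$, the defender survives with probability at most $0.04$.*

**Proof.** Let $u^*$ be the indicator vector of $U\setminus H$. Put $\Phi=\|u-u^*\|_2^2$ and $\Lambda=M/16$. Then $\Phi_1=|H|$.

We check validity when $\Phi\le\Lambda$. At $w=0$, (2) gives $\mathbb E\|\xi\|_p^p\le2\epsilon_0s\mu_1$. So $h\|\xi\|_p\le\rho$ with probability at least $19/20$.

At $w=1$, we have $\sum_ju_j\ge M-|H|-\sqrt{M\Phi}\ge M/2$. Hence $\|\xi\|_p^p$ has mean at least $s\mu_1/8$. It is a sum of independent variables in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality and (2), it is at least $s\mu_1/16$ with probability at least $19/20$. In that case $h\|\xi\|_p\ge(2B+1)\rho$. Together with $\|g\|_p\le\rho$, these bounds show that the round is valid.

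Next,
$$\mathbb E[b\zeta_j]=\phi\big(\mathbb E[b\mid c_j=1]-\mathbb E[b\mid c_j=0]\big),$$
so $F_t'(w)=\frac14\mathbb E[b\langle u,\zeta\rangle]$. By (1) and (3), $b\langle u-u^*,\zeta\rangle$ has mean at least $4D_t-1$ in a probe. Since $\phi\epsilon_0\le\theta_j\le1/2$, we also have $\mathbb E\|\zeta\|_2^2\le2s/\epsilon_0$. Projection cannot increase the distance to $u^*$, and therefore
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+\tfrac13\big(-2\eta(4D_t-1)+2\eta\big)=\Phi_t-\tfrac{8\eta}3\big(D_t-\tfrac12\big).$$
Apply Lemma 2 with $a=8\eta/3$. Since $\Phi_1+6a\le M/500$, the survival probability is at most $3/4000+16/500<0.04$. $\square$

For a threshold $\tau>0$, take $H=\{j\in U:h^2P_{jj}>\tau\}$. At most $kh^2/\tau$ coordinates of $\mathbb R^n$ exceed this threshold. By Markov's inequality, $|H|\le M/1000$ with probability at least $0.98$, provided
$$k\le10^{-5}\tau n/h^2=\Theta\big(\tau\,n^{1-2/p}s^{2/p}\big). \tag{4}$$
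Here we used that $\mu_1$ will be a constant. It remains to choose the parameters and prove (3). In both cases below, the requirement $s\mu_1\ge640$ fails only for bounded $T$, which Theorem 3 covers.

For the first claim we need the following lemma.

**Lemma 6.** *If $p$ is not an even integer and $L>p$ is an integer, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with equal moments of all orders below $L$, and with $\mu_1>0$ and $\mu_0\le\epsilon_0\mu_1$.*

**Proof.** For large $\Gamma$, put $y_i=\Gamma^{i-L}$ and $\omega_i=\prod_{j\ne i}(y_i-y_j)^{-1}$, where $0\le i,j\le L$. These are divided difference weights, so $\sum_i\omega_iy_i^r=0$ for $0\le r<L$. As $\Gamma\to\infty$, we have $|\omega_i|^{-1}\sim y_i^i\prod_{j>i}y_j$. Hence
$$\frac{|\omega_{i+1}|\,y_{i+1}^{p/2}}{|\omega_i|\,y_i^{p/2}}\sim\Gamma^{p/2-i}.$$
Since $p/2$ is not an integer, the term with index $i^*=\lceil p/2\rceil$ dominates the sum of all the others by an arbitrarily large factor.

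The positive and negative weights have equal total mass. Normalize each group to a distribution on the nodes. Let $\nu_1$ be the law of $\pm\sqrt y$, with a uniform sign, when $y$ is drawn from the group containing $i^*$. Define $\nu_0$ likewise from the other group. Odd moments vanish, the required even moments agree, and $\mu_0/\mu_1\to0$. $\square$

*First claim.* Take $M=s=\lfloor\sqrt{\epsilon_0T}\rfloor$ and $\tau=n^{-\delta}$. Use Lemma 6 with $L>\max\{p,4/\delta\}$.

Let $j\in U\setminus H$. The variable $\xi_j$ shifts the Gaussian vector $Pg$ along one direction by $h\sqrt{P_{jj}}\,\xi_j$. After averaging over everything else, the mean answer is $\psi(h\sqrt{P_{jj}}\,\xi_j)$, where $\psi(t)=\mathbb Ef(Z+t)$ for some $|f|\le1$. With $\mathrm{He}_L$ denoting the Hermite polynomial,
$$|\psi^{(L)}(t)|=|\mathbb E[f(Z+t)\mathrm{He}_L(Z)]|\le\sqrt{L!}.$$
Taylor's theorem and the matching moments give $|\mathbb E[b\zeta_j]|\le2\tau^{L/2}\le2n^{-2}$. Summing over $j$ proves (3). Lemma 5 and (4) now give the claim.

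*Second claim.* Let $\nu_0$ and $\nu_1$ be the point masses at $0$ and $1$. Take $s=\lfloor c_1T^{1/3}\rfloor$, $M=s^2$ and $\tau=0.2/\log_2n$. For a small constant $c_1$, we have $T\ge sM/\epsilon_0$. Since $T\le n$ and $p\ge4$, we also have
$$2Mh^2/n=O(s^{2-2/p}n^{2/p-1})\le0.2/e.$$

We use the matrix Chernoff bound [18]. For independent positive semidefinite $n\times n$ matrices $Y_i$ of norm at most $\tau$, it gives $\Pr(\|\sum Y_i\|\ge t)\le n2^{-t/\tau}$ whenever $t\ge2e\|\sum\mathbb EY_i\|$. Let $C$ have columns $hPe_j$ for $j\in U\setminus H$. Applying the bound to $CC^T$, with one summand per block, gives $\|C\|^2\le0.4$ with probability at least $1-1/n$.

On this event, $Pg$ can be written as $Cg'+g''$. Here $g'\sim\mathcal N(0,2.5I)$, and $g''$ is an independent Gaussian with covariance $P-2.5CC^T\succeq0$. Thus the answer depends on $(c_j)_{j\notin H}$ only through the independent observations $o_j=c_j+g_j'$.

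Let $\varphi_0,\varphi_1$ be the densities of $\mathcal N(0,2.5)$ and $\mathcal N(1,2.5)$. The variables $\mathbb E[\zeta_j\mid o_j]$ are independent and centered, with variances
$$\phi^2\int\frac{(\varphi_1-\varphi_0)^2}{\theta_j\varphi_1+(1-\theta_j)\varphi_0}\le2\phi^2(e^{0.4}-1)\le\phi^2.$$
By Cauchy–Schwarz, the left side of (3) is at most $\sqrt{M\phi^2}=1$. Lemma 5 and (4) finish the proof. $\square$

## 4 Reweighted features attain the lower bounds

We first prove a general statement about reusing a sample. Let $\mathcal D$ be a distribution. A *maximum query* is a family $\mathcal Q$ of at most $N$ functions with values in $[-1,1]$. Its value is $\max_{q\in\mathcal Q}\mathbb E_{\mathcal D}q$.

**Theorem 7.** *Fix $\delta\in(0,1)$, and let $T\le n^2$ and $1/n\le\alpha\le1$. There is a mechanism that uses*
$$O\Big(n^{2\delta}\Big(\frac{\sqrt T}\alpha+\frac{\ln(2N)}{\alpha^2}\Big)\Big)$$
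*independent samples from $\mathcal D$ and has the following properties:*

- *It answers $T$ adaptive maximum queries to within $\alpha$, with probability $1-O(n^{-2\delta})$.*
- *It reads only the values of the queried functions on its samples.*

**Remarks:** The mechanism splits its sample into levels. Each level is reweighted whenever the next level detects a bias in it. We show that the number of corrections falls geometrically from one level to the next.

**Proof.** Let $Q=\lceil n^\delta\rceil$, and let $L$ be the least positive integer with $Q^{L-1}\ge\alpha^{-2}$. Then $L\le2+2/\delta$. Put
$$J_\ell=Q^{L-\ell},\qquad \gamma=\frac{\alpha}{3\cdot2^L},\qquad \kappa=\frac{\ln(2N)+\ln^2n}\gamma,\qquad m=\Big\lceil Q^2\Big(\frac{\sqrt T}\alpha+\frac{\ln(2N)}{\alpha^2}\Big)\Big\rceil.$$
Note that $\alpha^{-2}\le J_1\le Q\alpha^{-2}$. Define $\Gamma_{L+1}=0$ and $\Gamma_\ell=2\Gamma_{\ell+1}+3\gamma$, so that $\Gamma_1+\gamma\le\alpha$.

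Let $\mathrm{Hub}(t)$ equal $t^2/2$ for $|t|\le1$ and $|t|-1/2$ otherwise. Put $\Psi(t)=t+\mathrm{Hub}(t)$. Its derivative is $1$-Lipschitz and takes values in $[0,2]$.

Level $\ell\le L$ has a sample $S_\ell$ of size $m$ and a function $f_\ell$, initially zero. Its estimate of $\mathbb E_{\mathcal D}q$ is
$$a_\ell(q)=\frac1m\sum_{X\in S_\ell}\Psi'(f_\ell(X))\,q(X).$$
We first analyze an ideal mechanism that can also use $a_{L+1}(q)=\mathbb E_{\mathcal D}q$.

On a query $\mathcal Q$, it processes $\ell=L,L-1,\dots,1$ in turn, as follows.

1. Give each $q\in\mathcal Q\cup(-\mathcal Q)$ the score $a_\ell(q)-a_{\ell+1}(q)-\Gamma_{\ell+1}-2\gamma$. Give an extra outcome $\bot$ the score zero.
2. Draw an outcome with probability proportional to $\exp(\kappa\cdot\text{score})$.
3. If the outcome is $\bot$, leave this level. Otherwise *update* $f_\ell\leftarrow f_\ell-\gamma q$ and return to step 1.

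It then outputs $\max_{q\in\mathcal Q}a_1(q)$ plus Gaussian noise of standard deviation $\gamma/\ln n$. The whole run halts as soon as some level $\ell$ has made $J_\ell$ updates in total. Let $I_\ell$ be the final number of updates at level $\ell$.

*Accuracy.* A draw falls more than $\gamma$ below the best score with probability at most $2Ne^{-\kappa\gamma}=e^{-\ln^2n}$. There are polynomially many draws. So, except with probability $n^{-\omega(1)}$, no such draw occurs and every output noise has magnitude at most $\gamma$. Call this the good event.

On the good event, downward induction on $\ell$ gives two facts:

- On leaving level $\ell$, we have $|a_\ell(q)-\mathbb E_{\mathcal D}q|\le\Gamma_\ell$ for all $q\in\mathcal Q$.
- Every update at level $\ell$ uses a function with $a_\ell(q)-\mathbb E_{\mathcal D}q\ge\gamma$.

In particular, all answers are $\alpha$-accurate. Now consider the potential
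$$V_\ell=\frac1m\sum_{X\in S_\ell}\Psi(f_\ell(X))-\mathbb E_{\mathcal D}f_\ell ,$$
which starts at zero. An update changes it by at most $-\gamma(a_\ell(q)-\mathbb E_{\mathcal D}q)+\gamma^2/2$. This is at most $-\gamma^2/2$ on the good event. Since $V_\ell$ and $I_\ell$ are always polynomially bounded, the final value satisfies
$$\mathbb EV_\ell\le-\tfrac12\gamma^2\,\mathbb EI_\ell+n^{-\omega(1)}. \tag{5}$$

*Stability.* Fix the analyst's coins and all samples except one element of $S_\ell$. Let $\mathbb P_x$ be the law of the transcript of draws and answers when that element equals $x$. We claim that for all $x,x'$ and $1\le\lambda\le\ln^2n$,
$$\mathbb E_{\mathbb P_x}\Big(\frac{d\mathbb P_x}{d\mathbb P_{x'}}\Big)^\lambda\le e^{\lambda^2\beta_\ell},\qquad\text{where }\ \beta_\ell=\frac{\alpha^2J_\ell}{Q^2}\le\frac1Q. \tag{6}$$

The past transcript determines every function $f_i$. Given that transcript, replacing $x$ affects only the draws at levels $\ell$ and $\ell-1$, and the outputs if $\ell=1$. It changes each exponent in step 2 by at most
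$$\epsilon=4\kappa/m=O(\alpha\ln^2n/Q^2).$$

Consider one such draw under $\mathbb P_x$. Let $Y$ indicate an update, let $\pi=\mathbb EY$, and let $\mathcal L$ be the log likelihood ratio of the outcome. Always $|\mathcal L|\le2\epsilon$. At $\bot$, we have $\mathcal L=\ln(1-\pi+\pi t)$ for some $t\in[e^{-\epsilon},e^\epsilon]$, so there $|\mathcal L|\le2\epsilon\pi$. Hence $\mathbb E\mathcal L^2\le8\epsilon^2\pi$.

We use $e^t\le1+t+t^2$ for $|t|\le1$. Since $\mathbb Ee^{-\mathcal L}=1$, it gives $\mathbb E\mathcal L\le\mathbb E\mathcal L^2$. With $\vartheta=48\lambda^2\epsilon^2=o(1)$, it also gives
$$\mathbb Ee^{\lambda\mathcal L-\vartheta Y}\le1+3\lambda^2\mathbb E\mathcal L^2-\vartheta\pi+2\vartheta^2\pi\le1.$$
At most $2QJ_\ell$ of these draws are updates. For $\ell=1$, each Gaussian output shifts by at most $4/m$, so it contributes a factor of at most $\exp(16\lambda^2\ln^2n/(m\gamma)^2)$.

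Multiplying the conditional bounds shows that the logarithm of the left side of (6) is at most
$$\lambda^2\big(96\epsilon^2QJ_\ell+\mathbf 1_{\{\ell=1\}}O(Q^{-4}\ln^2n)\big).$$
This is at most $\lambda^2\beta_\ell$ for large $n$, which proves (6).

*Few updates.* Draw $x,x'$ independently from $\mathcal D$, and put $W=d\mathbb P_{x'}/d\mathbb P_x$. Since $x$ and $x'$ are exchangeable, $\mathbb EV_\ell$ is the average, over $x,x'$, the fixed variables and the choice of element, of
$$\mathbb E_{\mathbb P_x}\Psi(f_\ell(x))-\mathbb E_{\mathbb P_{x'}}f_\ell(x)=\mathbb E_{\mathbb P_x}\big[\mathrm{Hub}(f_\ell(x))-(W-1)f_\ell(x)\big].$$
If $W\le2$, the last integrand is at least $-(W-1)^2/2$. If $W>2$, it is at least $-W\gamma J_\ell$. Apply (6), with $x$ and $x'$ exchanged, at $\lambda=1$ and at $\lambda=\ln^2n$:
$$\mathbb E_{\mathbb P_x}(W-1)^2\le2\beta_\ell,\qquad \mathbb E_{\mathbb P_x}[W\mathbf 1_{\{W>2\}}]=\mathbb P_{x'}(W>2)\le e\,2^{-\ln^2n}.$$
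Therefore $\mathbb EV_\ell\ge-\beta_\ell-n^{-\omega(1)}$. With (5), this gives $\mathbb EI_\ell=O(J_\ell/Q^2)$. By Markov's inequality, the run halts early with probability $O(Q^{-2})$.

Finally, $J_L=1$. So a run that does not halt early never updates level $L$. The real mechanism skips the draws at level $L$, which removes the need for $a_{L+1}$. It agrees with the ideal mechanism on all such runs. It stores each $f_\ell$ only on $S_\ell$, so it reads only sample values. $\square$

We now build the sketch. Large coordinates are handled by maximum queries, and small coordinates by subsampling.

**Theorem 8.** *For every $p>2$ and fixed $\delta\in(0,1)$,*
$$K(n,T)\le n^{3\delta}\big(n^{1-2/p}T^{1/p}+n^{1/2-1/p}T^{1/2}\big).$$

**Proof.** Since $K(n,T)\le n$, we may assume $T\le n^{1+2/p}$. Put $R=n^{1/2-1/p}$ and $s=\lceil\sqrt T\rceil$. Then $2s\le n$, and $\|x\|_2\le R\|x\|_p$ for all $x$. Write $x_1^*\ge x_2^*\ge\cdots$ for the sorted magnitudes of $x$, and define
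$$\sigma_r(x)=\sum_{j\le r}x_j^*,\qquad G(x)=\sum_j\min\{|x_j|^p,1/s\}.$$

We run $O(\ln^2n)$ independent copies of the mechanism in Theorem 7. For each copy, the attacker and the other copies together form an adaptive analyst. So all answers are accurate with probability $1-o(1)$, and we assume this event. The samples of the mechanisms supply the rows of $A$.

*Euclidean test.* Use samples $a\sim\mathcal N(0,I_n)$, the single function $\mathbf 1\{|\langle a,x\rangle|>R\}$, and accuracy $0.1$. Its mean is below $0.32$ if $\|x\|_2\le R$, and above $0.61$ if $\|x\|_2\ge2R$. If the estimate exceeds $0.46$, then $\|x\|_p>1$ and we answer $+1$. Otherwise $\|x\|_2<2R$, which we assume below. This test takes $O(n^{2\delta}\sqrt T)$ rows.

*Large coordinates.* Let $\mathcal R$ consist of the numbers $\min\{2s,\lfloor(1+1/\ln n)^i\rfloor\}$ for $i\ge0$. For each $r\in\mathcal R$, use Gaussian samples $a$ and the functions
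$$q_v(a)=\mathrm{clip}_{[-1,1]}\left(\frac{\langle a,v\rangle\langle a,x\rangle}{\sqrt r\,R\ln^2n}\right),$$
where $v\in\{0,\pm1\}^n$ has exactly $r$ nonzero entries. The defender can evaluate these from $a$ and $\langle a,x\rangle$. There are at most $(2n)^r$ of them.

A product of two Gaussians has exponential tails, so clipping changes each mean by $n^{-\omega(1)}$. Also $\max_v\langle v,x\rangle=\sigma_r(x)$. Accuracy $\alpha=r^{1/2-1/p}/(2R\ln^3n)$ therefore gives an estimate with
$$|\hat\sigma_r-\sigma_r(x)|\le r^{1-1/p}/\ln n. \tag{7}$$
By Theorem 7, the total number of rows is at most $n^{2\delta}\mathrm{polylog}(n)\,(R\sqrt T+R^2s^{2/p})$.

*Small coordinates.* Put $d_0=\lceil(n/s)^{1-2/p}\ln^4n\rceil$. One sample now consists of independent standard exponential variables $E_1,\dots,E_n$ and a standard Gaussian matrix $\Omega\in\mathbb R^{d_0\times n}$. It supplies the $d_0$ linear features $\Omega\tilde x$, where
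$$\tilde x_j=x_jE_j^{-1/p}\,\mathbf 1\{E_j\le1/s\}.$$
We have
$$\mathbb E\|\tilde x\|_2^2\le\|x\|_2^2\int_0^{1/s}t^{-2/p}dt=O\big((n/s)^{1-2/p}\big).$$
Let $\hat x=\Omega^T\Omega\tilde x/d_0$. By Bernstein's inequality, $\|\hat x-\tilde x\|_\infty=O(\|\tilde x\|_2\sqrt{\ln n/d_0})$ with probability at least $1-1/n$. With Markov's inequality, this gives $\|\hat x-\tilde x\|_\infty=O(1/\ln n)$ with probability $1-O(1/\ln n)$. Moreover,
$$\Pr(\|\tilde x\|_\infty<t)=\exp\Big(-\sum_j\min\{|x_j|^p/t^p,1/s\}\Big).$$
The sum lies between $G(x)$ and $t^{-p}G(x)$. Hence the function $\mathbf 1\{\|\hat x\|_\infty<1\}$ has mean $e^{-G(x)}+O(1/\ln n)$, uniformly in $x$. Querying it at accuracy $1/\ln n$ gives an estimate with
$$|\hat g-e^{-G(x)}|\le C/\ln n. \tag{8}$$
This takes at most $n^{2\delta}\mathrm{polylog}(n)\,s\,d_0\le n^{2\delta}\mathrm{polylog}(n)\,R^2s^{2/p}$ rows. The three parts together meet the claimed bound.

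*Decision.* Answer $-1$ exactly when some $y$ with $\|y\|_p\le1$ satisfies (7), for all $r\in\mathcal R$, and (8), in place of $x$. If $\|x\|_p\le1$, then $y=x$ qualifies. It remains to show that any qualifying $y$ forces $\|x\|_p<B$.

Since $G(y)\le1$, (8) gives $G(x)\le G(y)+o(1)\le2$. Thus the number $r_0$ of coordinates with $|x_j|^p>1/s$ is at most $2s$.

Put $z_j=4j^{-1/p}/\ln n$, so that $\|z\|_p=o(1)$. For each $r\le2s$, choose $r'\in\mathcal R$ with $r\le r'\le(1+1/\ln n)r$. By (7),
$$\sigma_r(x)\le\sigma_{r'}(y)+\frac{2r'^{\,1-1/p}}{\ln n}\le\Big(1+\frac1{\ln n}\Big)\sigma_r(y)+\sigma_r(z).$$
For decreasing nonnegative sequences, domination of all partial sums implies domination of the sums of $p$-th powers [19]. With the triangle inequality and $\|y\|_p\le1$, this gives
$$\sum_{j\le r_0}(x_j^*)^p\le\sum_{j\le r_0}(y_j^*)^p+o(1).$$
Finally,
$$\|x\|_p^p=G(x)+\sum_{j\le r_0}\big((x_j^*)^p-\tfrac1s\big)\le G(y)+\sum_j\big(|y_j|^p-\tfrac1s\big)_++o(1)=\|y\|_p^p+o(1)<B^p.\quad\square$$

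## 5 Compression ratios lead to the two regimes: a simple algebraic explanation

This section interprets the exponents and is not used in the proofs.

A signal on $s$ coordinates has the same $\ell_p$ norm as unit noise when its height is $h=(n/s)^{1/p}$. After compression, an average signal coordinate retains energy $h^2k/n$. It is visible only if this is at least one, that is, if
$$s\le s_0=(k/n^{1-2/p})^{p/2}.$$

For $s$ somewhat above $s_0$, the sketch can watch only a minority of the pool. The attacker identifies that minority in about $s_0^2$ queries. For $s=1$, the signal is visible with energy $k/n^{1-2/p}$. The attacker removes about $1/k$ of that energy per query. The faster attack decides the outcome, so the number of answerable queries is about
$$\min\{(k/n^{1-2/p})^p,\ k^2/n^{1-2/p}\}.$$
The two expressions meet at $k=n^{1-1/p}$, where both equal $n$.

## 6 Numerical results

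The table evaluates the exponent of $n$ in each bound for $p=3$. These values come from the formulas; no experiments were run.

| Number of queries $T$ | $1$ | $n^{1/3}$ | $n^{2/3}$ | $n$ | $n^{4/3}$ | $n^{5/3}$ |
|---|---|---|---|---|---|---|
| $n^{1-2/p}+\sqrt T$ | 1/3 | 1/3 | 1/3 | 1/2 | 2/3 | 5/6 |
| **Optimal (Theorem 1)** | **1/3** | **4/9** | **5/9** | **2/3** | **5/6** | **1** |
| Upper bound from [3] | 1/3 | 1/2 | 2/3 | 5/6 | 1 | 1 |

## 7 Conclusion

We determined, up to $n^{o(1)}$, how many linear features are needed for $T$ adaptive $\ell_p$ norm queries, for every $p>2$ that is not an even integer. The main limitation concerns even $p$ with $T<n$. There Lemma 6 is false, because the $p$-th moment is itself a polynomial moment, and our bounds leave a gap between the factors $T^{2/(3p)}$ and $T^{1/p}$. In addition, our attacks use real-valued queries, and our defense is not computationally efficient.

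## References

[1] J. Gao, Z. Lu, R. Mudumbai, X. Wu, J. Yi, M. Cho, C. Xu, H. Xie, and W. Xu. Feature compression is the root cause of adversarial fragility in neural network classifiers. arXiv:2406.16200.

[2] M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.

[3] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS, 2020.

[4] S. Ahmadian, E. Cohen, and U. Stemmer. The cost of compression: tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345.

[5] E. Cohen and U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.

[6] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

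[7] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.

[8] A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu. Tight lower bound for linear sketches of moments. ICALP, 2013.

[9] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. A strong separation for adversarially robust $\ell_0$ estimation for linear sketches. FOCS, 2024.

[10] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[12] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[13] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

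[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[15] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.

[16] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Adversarial robustness on insertion-deletion streams. 2026.

[17] A. Andoni. High frequency moments via max-stability. ICASSP, 2017.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[19] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
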